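# Which Distributions Can a Frozen Generator Match? A Staircase Law for Conditional Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Distribution Matching (CDM) asks for a design $x$ at which a frozen sampler $f(x,\eta)$ produces a prescribed distribution. We determine which targets can be matched, and at what cost, when the sampler is a random network of any fixed depth and polynomial width. Let $m$ be the dimension of the noise $\eta$ and $\Delta$ the allowed norm of an edit to the design. If $m^k\ll\Delta^2\ll m^{k+1}$, the attainable laws converge to those of degree-$k$ Gaussian polynomials plus an explicit independent Gaussian noise. This includes unrestricted designs, and each limiting law is reached by an edit of vanishing relative size. For small edits we also find the exact limit at each threshold $\Delta^2\asymp m^k$. One gradient step adds a prescribed polynomial of the noise to the output, with an edit of asymptotically minimal norm. At infinite width such edits survive kernel-regime training on polynomially many examples. A learned sampler can then match a target at a design where the true conditional has not moved.

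## 1 Introduction

A conditional generator maps a design $x$ and noise $\eta$ to an outcome $f(x,\eta)$. Fixing $x$ leaves a distribution of outcomes. Meidler, Tolkowsky and Zuk (2026) introduced CDM, the problem of choosing $x$ so that this distribution is close to a target, and attacked it by guided diffusion. Their analysis bounds the error of the estimated loss and its gradient. It does not say which targets are feasible.

Their largest experiment makes this question pressing. An edit that leaves 91% of a sketch's pixels unchanged brings the generated portraits to a balanced gender ratio. Yet the maximum mean discrepancy (MMD) to their targets falls by only 31–37%. They trace the edits to gradient-sensitive strokes and conjecture a vulnerability of the generator. Why can a small edit move a whole distribution, and what limits the match?

We answer both questions for wide networks with random weights. Expand the sampler in polynomials of its $m$-dimensional noise. Changing the degree-$k$ part costs an edit of squared norm of order $m^k$. The parts within the budget can be rewritten freely. The rest acts as independent Gaussian noise, simultaneously for every design within the budget.

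| Edit budget | Attainable laws |
|---|---|
| $1\ll\Delta^2\ll m$ | translates of one Gaussian |
| $m\ll\Delta^2\ll m^2$ | all Gaussians above a covariance floor |
| $m^k\ll\Delta^2\ll m^{k+1}$ | degree-$k$ Gaussian polynomials plus Gaussian noise |

A design with $p$ coordinates has norm $\sqrt p$, so unrestricted search is the case $\Delta^2\asymp p$. Away from the thresholds, a fixed target is therefore either out of reach of every design or within a vanishing relative edit of any given one.

We first identify the functions that edits can add to the output (Theorem 1). We then derive the staircase (Theorem 2), its sharp constants (Theorem 3), and a version of the edit that uses a dimension-free number of noise vectors (Proposition 4). Theorem 5 treats trained samplers.

### 1.1 Related work

**Adversarial examples and reprogramming.** Small perturbations flip the output of a random network at one input (Daniely and Shacham, 2020). One gradient step suffices (Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2023), and De Palma et al. (2021) prove lower bounds on the perturbation. We borrow Gaussian conditioning on the gradient from Montanari and Wu. Here one edit must have a prescribed effect across the noise space.

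Adversarial reprogramming (Elsayed et al., 2019) is closest in aim. Englert and Lazić (2022) prove it for two-layer random networks and classification of Bernoulli data. Petrov et al. (2024) construct transformers for which prompting is universal. To our knowledge, no earlier result characterizes the attainable output laws.

**Capacity thresholds.** Ghorbani et al. (2021) found a polynomial staircase for kernel and random-feature regression, indexed by the number of samples or neurons. Ours rests on the same spectrum. However, the optimized variable enters nonlinearly and only a law is prescribed, so the converse must exclude every function with that law. Larsen et al. (2022) count the degrees of freedom needed to reach a loss level. Kim and Lee (2026) use random features to study memorization in conditional diffusion.

**Attainable distributions.** Diaconis and Freedman (1984) showed that most projections of high-dimensional data look Gaussian, and Lemma 4 starts from their two-point argument. Bickel et al. (2018) and Montanari and Zhou (2022) study the laws attained by exceptional projections of a finite Gaussian sample.

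## 2 Conditional Distribution Matching in Wide Networks

### 2.1 Problem formulation

Designs lie on the sphere $\{x\in\mathbb R^p:|x|^2=p\}$. The noise has the uniform law $\pi$ on $\{\eta\in\mathbb R^m:|\eta|^2=m\}$, with $m\ge2$. Outcomes lie in $\mathbb R^q$. Write $f_x=f(x,\cdot)$, let $P_x$ be its law under $\pi$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

**Problem 1 (Attainable laws).** Given a source design $x_0$ and a budget $\Delta$, determine
$$\mathcal A(\Delta)=\{P_x:\ |x-x_0|\le\Delta\}.$$

The budget $\Delta=2\sqrt p$ allows every design. We write $\mathcal A(\Delta)\to\mathcal R$ if, in probability over the sampler,

1. $W_2(G,\mathcal A(\Delta))\to0$ for every $G\in\mathcal R$;
2. for every $R$, $W_2(P_x,\mathcal R)\to0$ uniformly over $|x-x_0|\le\Delta$ with $\|f_x\|\le R$.

Laws at bounded $W_2$ distance from a fixed target have bounded second moments. So for every target $G$ with finite second moment, feasible or not, this convergence gives the optimal value of CDM:
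$$\min_{|x-x_0|\le\Delta}W_2(P_x,G)\ \longrightarrow\ \inf_{P\in\mathcal R}W_2(P,G).\tag{1}$$

### 2.2 Preliminaries: wide samplers and their kernels

The sampler has $L\ge1$ hidden layers of width $N$:
$$\varphi^0=\Big(\frac{x}{\sqrt{2p}},\frac{\eta}{\sqrt{2m}}\Big),\qquad \varphi^\ell=N^{-1/2}\psi(W^\ell\varphi^{\ell-1}),\qquad f=A\varphi^L.$$
All weights are independent standard Gaussians. The activation $\psi$ is not affine, has a bounded Lipschitz derivative, and satisfies $\mathbb E\psi(Z)^2=1$ for standard Gaussian $Z$. Rescaled SiLU, GELU and tanh qualify. We assume $N\ge(p+m)^{C_0}$ for a constant $C_0=C_0(L)$. We also allow $N=\infty$, meaning the limiting Gaussian field.

Let $\kappa_1(t)=\mathbb E\psi(Z)\psi(Z')$ for standard Gaussians of correlation $t$, and let $\kappa$ be its $L$-fold composition. With $r=\langle x,x'\rangle/p$ and $s=\langle\eta,\eta'\rangle/m$, the limiting covariance is
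$$\xi(r,s)=\kappa\Big(\frac{r+s}{2}\Big)=\sum_{d,j\ge0}a_{dj}r^ds^j.$$
The architecture enters the results through the positive numbers
$$a_j=\sum_d a_{dj},\qquad b_j=\sum_d d\,a_{dj},\qquad \sigma_k^2=\sum_{j>k}a_j.$$

Let $K_r$ be the integral operator on the noise sphere with kernel $\partial_r\xi(r,s)$, and put $K=K_1$. It multiplies spherical harmonics of degree $j$ by an eigenvalue $\lambda_j\asymp m^{-j}$. If $h$ has harmonic components $h_j$, define
$$\|h\|_{\mathcal H}^2=\sum_j\|h_j\|^2/\lambda_j.$$

### 2.3 The one-step edit

**Algorithm 1.** *Input:* a source $x_0$ and an $\mathbb R^q$-valued signed measure $\nu$ on the noise sphere.

1. Set $\Delta=\langle\nu,K\nu\rangle^{1/2}$. If $\Delta<1/(p+m)$, return $x_0$.
2. Compute the spherical gradient $v$ at $x_0$ of $x\mapsto\int\langle f(x,\eta),\nu(d\eta)\rangle$.
3. Return $x=\sqrt{1-\Delta^2/p}\;x_0+\Delta\,v/|v|$.

If $\nu$ has $n$ atoms, step 2 is one backward pass on a batch of size $n$.

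### 2.4 Theoretical analysis

Throughout, $p\to\infty$ while $L,\psi,q,k$ are fixed. Random quantities converge in probability. Proofs are in Appendix A.

**Theorem 1 (Edits fill a kernel ball).** *Let $m$ be fixed or growing.*

*(a) Suppose $m^k/p\to0$. Let $h$ be a nonrandom polynomial of degree at most $k$ with $\|h\|=O(1)$. Algorithm 1 with $\nu=(K^{-1}h)\pi$ returns $x$ with*
$$|x-x_0|\le(1+o(1))\|h\|_{\mathcal H},\qquad \|f_x-f_{x_0}-h\|\to0.$$

*(b) Let $1\le\Delta=o(\sqrt p)$ and $\varepsilon>0$. With probability tending to one, for every $x$ with $|x-x_0|\le\Delta$ there is $h$ with*
$$\|h\|_{\mathcal H}\le(1+\varepsilon)\Delta,\qquad \|f_x-f_{x_0}-h\|\le C_\varepsilon\Delta/\sqrt p.$$

Let $Z\in\mathbb R^d$ and $Z',Z''\in\mathbb R^q$ be independent standard Gaussians, with $d$ arbitrary. Define
$$\mathcal R_k=\big\{\operatorname{Law}\big(T(Z)+\sigma_kZ''\big):\ T:\mathbb R^d\to\mathbb R^q\text{ a polynomial of degree}\le k\big\}.$$

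**Theorem 2 (Staircase law).** *Let $k\ge0$, $m\to\infty$ and $\Delta\le2\sqrt p$. If*
$$\Delta^2/m^k\to\infty\qquad\text{and}\qquad\Delta^2/m^{k+1}\to0,$$
*then $\mathcal A(\Delta)\to\mathcal R_k$. Each law in $\mathcal R_k$ is approached by edits of norm $O_P(m^{k/2})$.*

In particular, if $m^k\ll p\ll m^{k+1}$, all designs together give $\mathcal R_k$. Edits of relative size $O_P(\sqrt{m^k/p})$ already reach each of its laws.

**Theorem 3 (Exact price).** *Let $k\ge1$, $m\to\infty$, $m^k/p\to0$ and $t>0$. Then $\mathcal A(t\,m^{k/2})$ converges to the set of laws of*
$$T(Z)+(\sqrt{a_k}\,I+B)Z'+\sigma_kZ''\quad\text{with}\quad \mathbb E|T_k(Z)|^2+\|B\|_F^2\le k!\,b_k\,t^2.$$
*Here $T$ has degree at most $k$, $T_k$ is its degree-$k$ Hermite component, and $B\in\mathbb R^{q\times q}$.*

**Proposition 4 (Dimension-free batch).** *Let $m\to\infty$ and $m^k/p\to0$. Fix a polynomial $T:\mathbb R^d\to\mathbb R^q$ of degree at most $k$ and $\varepsilon\in(0,1)$. There is a nonrandom $\nu$ with at most $C_T\varepsilon^{-2}$ atoms for which Algorithm 1 gives $|x-x_0|=O(m^{k/2})$ and*
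$$\|f_x-f_{x_0}-T(\eta_1,\dots,\eta_d)\|\le\varepsilon+o_P(1).$$

To model training, take $N=\infty$ and $f^{\rm tr}=f+F$. The correction $F$ may depend arbitrarily on data independent of $f$, and on the values of $f$ at $n$ inputs determined by those data. Gradient descent in the kernel regime has this form (Jacot et al., 2018). Let $f^{\rm true}$ be a nonrandom sampler of the true conditional.

**Theorem 5 (Trained samplers).** *Let $n\le p^\beta$ for a fixed $\beta$. Suppose $F$ and $f^{\rm true}$ are continuously differentiable in $x$, and*
$$\mathbb E\|\partial_xF\|_F^2+\mathbb E\|\partial_xf^{\rm true}\|_F^2=O(1)$$
*at a uniformly random input. Draw $x_0$ uniformly, independently of everything else. For $m$ and $h$ as in Theorem 1(a), there is $x$ with $|x-x_0|=O(m^{k/2})$ such that*
$$\|f^{\rm tr}_x-f^{\rm tr}_{x_0}-h\|\to0,\qquad \|f^{\rm true}_x-f^{\rm true}_{x_0}\|\to0.$$

The Jacobian hypothesis is an averaged form of the moment bounds assumed by Meidler et al.

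## 3 Consequences

### 3.1 Proportions and covariances

By Theorem 2 with $k=0$, the fraction of outcomes in a given half-space can be set to any value in $(0,1)$ by an edit of norm $O_P(1)$. Such an edit leaves the shape of the law unchanged.

Changing the covariance costs more. For $k=1$, the left side of the constraint in Theorem 3 is the cost of coupling $\sqrt{a_1}Z'$ with another centered Gaussian vector. The cheapest coupling is the optimal transport map. Hence the threshold budget for the target $N(\mu,\Sigma+\sigma_1^2I)$, with $\Sigma\succeq0$ and $\Sigma\ne a_1I$, is
$$\Delta^2\sim\frac{m}{b_1}\,\big\|\Sigma^{1/2}-\sqrt{a_1}\,I\big\|_F^2.$$

### 3.2 Bimodal targets

**Corollary 6.** *Let $q=1$, $G=\frac12(\delta_{-1}+\delta_1)$ and $p=m^{\alpha+o(1)}$, with $\alpha>1$ not an integer. Then $\min_xW_2(P_x,G)$ converges to a number between $c\,\alpha^{-1/4}$ and $C\alpha^{-1/4}$, where $c,C>0$ do not depend on $\alpha$.*

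*Proof.* By (1) the limit is $W_2(G,\mathcal R_k)$ with $k=\lfloor\alpha\rfloor$. A law in $\mathcal R_k$ is the continuous law of a Gaussian polynomial $Y$ of degree at most $k$. Its optimal coupling with $G$ is $S=\operatorname{sign}(Y-\operatorname{med}Y)$. Every mean-zero $\pm1$-valued function of a Gaussian vector has Hermite weight at least $ck^{-1/2}$ above degree $k$ (Kindler et al., 2018). Thus $\mathbb E(Y-S)^2\ge ck^{-1/2}$.

Conversely, the degree-$k$ Hermite truncation of the sign function has squared error $O(k^{-1/2})$, and $\sigma_k^2\le k^{-1}\sum_j ja_j$. ∎

Among polynomial design dimensions, accuracy $\varepsilon$ for this target thus takes $p=m^{\Theta(\varepsilon^{-4})}$. Its 50/50 proportion needs only a bounded edit.

### 3.3 Low-dimensional noise and spurious solutions

**Corollary 7.** *Fix $m$, a target $G$ with finite second moment, and $\varepsilon>0$. There is $\Delta$, independent of $p$, such that for large $p$, with probability at least $1-\varepsilon$, some $x$ with $|x-x_0|\le\Delta$ has $W_2(P_x,G)\le\varepsilon$.*

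*The same holds for the trained sampler of Theorem 5 if the random functions $F(x_0,\cdot)$ are tight in $L^2(\pi)$. In that case one can also require $\|f^{\rm true}_x-f^{\rm true}_{x_0}\|\le\varepsilon$.*

*Proof.* Since $\pi$ has no atoms, $G$ is the law of some $g\in L^2(\pi)$. The functions $f_{x_0}$ are tight in $L^2(\pi)$, because their conditional covariance kernels converge uniformly to $\xi(1,\cdot)$ (Lemma 1). So, with probability at least $1-\varepsilon/2$, the function $g-f_{x_0}$ is within $\varepsilon/2$ of one of finitely many fixed polynomials. Apply Theorem 1(a) to each of them. For the trained sampler, use $g-f^{\rm tr}_{x_0}$ and Theorem 5. ∎

For these trained samplers, the uniform output-error bound assumed by Meidler et al. cannot be small, however small the average error is.

## 4 Conclusion

For wide random samplers, the feasibility of CDM is governed by the squared edit budget, measured in powers of the noise dimension. Small edits rewrite the low-degree part of the sampler, and the remainder cannot be removed within the budget. This gives one mechanism by which proportions can be matched exactly while a large distance to the target remains.

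**Limitations and future work.** The results concern fully connected networks with fixed output dimension, and the width exponent is not optimized. Theorem 5 extends only the existence of edits to trained samplers, and it does not cover feature learning. We therefore make no quantitative claim about Stable Diffusion, and we do not show that guided diffusion finds these edits. The window $p\asymp m^k$ with edits of order $\sqrt p$ remains open.

## Appendix A. Analysis of the Attainable Set

We use Gaussian concentration, Bernstein's inequality, volumetric nets, and the Sudakov–Fernique and Dudley inequalities in their standard forms (Vershynin, 2018).

### A.1 Setup and notation

Write $\bar x=x/\sqrt p$, $\rho=\Delta/\sqrt p$ and $M=p+m$. Gradients are taken in $\bar x$ on the unit sphere, unless written $\partial_x$. Constants $c,C$ do not depend on $p,m,N$.

Let $\mathcal V_j$ be the space of degree-$j$ spherical harmonics in $\eta$. Its dimension $n_j$ is nondecreasing in $j$, and $n_j\sim m^j/j!$ as $m\to\infty$. Let $\Pi$ project onto degrees at most $k$.

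A kernel $H(s)=\sum_ic_is^i$ with summable $c_i\ge0$ acts on $\mathcal V_j$ by a scalar $\lambda_j(H)\ge0$. We use the standard identities
$$\sum_jn_j\lambda_j(H)=H(1),\qquad \lambda_j(s^j)=\frac{j!}{m(m+2)\cdots(m+2j-2)}.$$
They give
$$\frac{j!\,c_j}{(m+2j)^j}\le\lambda_j(H)\le\frac{H(1)}{n_j},\qquad n_j\lambda_j(H)\to c_j\quad(m\to\infty).\tag{2}$$
For the limit, note that each lower limit is at least $c_j$ and that the two sums over $j$ agree.

For $r\in[0,1]$, the kernels $K-K_r$ and $\xi(1,\cdot)-\xi(r,\cdot)$ have nonnegative coefficients. Hence (2) gives, for fixed $j$ and uniformly in $m$,
$$\frac{\lambda_j(K_r)}{\lambda_j(K)}\to1,\qquad\frac{\lambda_j(\xi(r,\cdot))}{\lambda_j(\xi(1,\cdot))}\to1\qquad(r\to1).\tag{3}$$

Extend $h_j\in\mathcal V_j$ to a homogeneous harmonic polynomial. Write a standard Gaussian in $\mathbb R^m$ as $Z=\gamma\eta$, with the scalar $\gamma$ independent of $\eta$. Then $h_j(Z)=\gamma^jh_j(\eta)$ lies in the $j$th Wiener chaos. The moments of $\gamma$ and Gaussian hypercontractivity give, for $\deg h\le k$,
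$$\mathbb E|h(Z)-h(\eta)|^2\le C\|h\|^2/m,\qquad\|h\|_{L^4(\pi)}\le C\|h\|.\tag{4}$$

### A.2 Assumptions

The proofs use only the following two properties.

**Assumption 1 (Kernel).** All $a_{dj}\ge0$, and $\sum(1+d+j)a_{dj}<\infty$. For each $j$, infinitely many $a_{dj}$ are positive.

**Assumption 2 (Gaussian sampler).** The coordinates of $f$ are i.i.d. centered Gaussian fields, and:

1. $\mathbb E|f(x,\eta)-f(x',\eta)|^2\le C|\bar x-\bar x'|^2$.
2. Their covariance is uniformly within $\tau\le M^{-100}$ of $\xi$. The same holds for its derivatives $\partial_e$ and $\partial_e\partial_{e'}$ along unit tangent vectors $e$ at $\bar x$ and $e'$ at $\bar x'$.

We call $\tau=0$ the *exact model*. It is the case $N=\infty$.

**Lemma 1 (Finite width).** *Assumption 1 holds. With probability $1-o(1)$, Assumption 2 holds conditionally on the hidden weights.*

*Proof.* The Taylor coefficients of $\kappa_1$ are the squared Hermite coefficients of $\psi$. Infinitely many are positive, since $\psi$ is Lipschitz and not affine. The same is true of $\kappa$, and $\kappa'(1)=(\mathbb E\psi'(Z)^2)^L<\infty$. The binomial theorem gives Assumption 1.

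For Assumption 2 we follow the layerwise argument of Daniely et al. (2016). Fix two inputs and two unit tangent directions. Let $\Gamma^\ell$ be the $4\times4$ Gram matrix of the two vectors $\varphi^\ell$ and their directional derivatives. Given the earlier layers, $\Gamma^\ell$ is an average of $N$ independent copies of $yy^\top$, where
$$y=\big(\psi(g_1),\psi(g_2),\psi'(g_1)g_3,\psi'(g_2)g_4\big),\qquad g\sim N(0,\Gamma^{\ell-1}).$$
Call its mean $\Phi(\Gamma^{\ell-1})$. For bounded $\Gamma^{\ell-1}$, Bernstein's inequality gives $\|\Gamma^\ell-\Phi(\Gamma^{\ell-1})\|\le N^{-1/4}$, except with probability $Ce^{-c\sqrt N}$.

The map $\Phi$ is $\frac12$-Hölder on bounded sets, because the matrix square root is. Therefore
$$\|\Gamma^L-\Phi^{\circ L}(\Gamma^0)\|\le CN^{-2^{-L-1}}.$$
By the chain rule and induction, the entries of $\Phi^{\circ L}(\Gamma^0)$ are $\xi$ and its derivatives.

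With probability $1-o(1)$, all $\|W^\ell\|_{\rm op}\le3\sqrt N$. Then $\varphi^L$ is $C$-Lipschitz in $\varphi^0$, which gives part 1, and its derivative is $C\sqrt N$-Lipschitz. A net of mesh $1/N$ for the inputs and directions has $e^{CM\log N}$ points. A union bound gives part 2 when $C_0$ is large enough. ∎

From now on we condition on such hidden weights.

### A.3 One gradient step

**Lemma 2.** *Let $\nu$ be nonrandom, with total variation at most $M^3$ and $\Delta=\langle\nu,K\nu\rangle^{1/2}\le\sqrt p/2$. With $r=\sqrt{1-\rho^2}$, the output of Algorithm 1 satisfies*
$$\mathbb E\|f_x-f_{x_0}-K_r\nu\|^2\le C(\rho^2+M^{-2}).$$

*Proof.* Since $0\preceq K_r\preceq K$, Cauchy–Schwarz gives $\sup_\eta|K_r\nu(\eta)|\le C\Delta$. This settles the case $\Delta<1/M$. Otherwise, divide the gradient $v$ by $\Delta$, which does not change $x$.

Let $y$ be any fixed design with $\langle\bar y,\bar x_0\rangle=r$, and let $\bar y^\perp$ be the projection of $\bar y$ onto $x_0^\perp$. In the exact model, differentiating $\xi$ gives
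$$\mathbb E\,vv^\top=I_{x_0^\perp},\qquad \mathbb E\big[(f_y-f_{x_0})(\eta)\,v^\top\big]=\Delta^{-1}K_r\nu(\eta)\,(\bar y^\perp)^\top.\tag{5}$$
In general both identities hold up to $C\tau M^8$ in operator norm. Regression on $v$ therefore gives
$$f_y-f_{x_0}=\Delta^{-1}\langle\bar y^\perp,v\rangle K_r\nu+O(\tau M^8|v|)+E_y.$$
The whole residual field $(E_y)$ is independent of $v$, and $\mathbb E\|E_y\|^2\le C\rho^2$ by Assumption 2.

By this independence we may substitute $y=x$, which is a function of $v$. The first term becomes $(|v|/\sqrt p)K_r\nu$. Finally, $\mathbb E(|v|/\sqrt p-1)^2\le C/p$. ∎

**Proof of Theorem 1(a).** Here $\Delta=\|h\|_{\mathcal H}=O(m^{k/2})$, and $\nu$ has total variation $O(m^k)$. So $\rho\to0$ and $|x-x_0|\le(1+o(1))\Delta$. By (3), $\|K_r\nu-h\|\to0$. Apply Lemma 2. ∎

**Extension to adapted polynomials.** *A design as in Theorem 1(a) also exists when $h$ is a function of $\omega=\Pi f_{x_0}$ with $\|h\|=O_P(1)$.*

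*Proof.* Split $f=\bar f+\tilde f$ with $\bar f=\mathbb E[f\mid\omega]$, so that $\tilde f$ is independent of $\omega$. By (2), the inverse covariance of $\omega$ has norm $O(m^k)=O(p)$.

In the exact model, $\omega$ is uncorrelated with the gradient at $x_0$. So replacing $f$ by $\tilde f$ changes the covariances behind (5) by $O(\tau p)$. It can only decrease the variance of increments. The proof of Lemma 2 needs only $\tau\le M^{-10}$. It therefore applies to $\tilde f$ given $\omega$, and yields $x$ with $\|\tilde f_x-\tilde f_{x_0}-h\|\to0$.

Uniformly in $x$, with $r=\langle\bar x,\bar x_0\rangle$,
$$\bar f_x=\sum_{j\le k}\frac{\lambda_j(\xi(r,\cdot))}{\lambda_j(\xi(1,\cdot))}\,\omega_j+O(\tau p^2\|\omega\|).$$
By (3), $\|\bar f_x-\bar f_{x_0}\|\to0$. ∎

### A.4 Bounds uniform over designs

Let $\delta=|\bar x-\bar x'|$. In the exact model, each coordinate of $f_x-f_{x'}$ has covariance $2\xi(1,\cdot)-2\xi(r,\cdot)$. This is at most $\delta^2K$, because $1-r^d\le d(1-r)$.

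In general, the variance of $\langle w,f_x-f_{x'}\rangle$ is at most both $\delta^2\langle w,Kw\rangle+4\tau\|w\|^2$ and $C\delta^2\|w\|^2$. Hence
$$\mathbb E\langle w,f_x-f_{x'}\rangle^2\le\delta^2\langle w,Kw\rangle+C\delta\sqrt\tau\,\|w\|^2.\tag{6}$$

**Lemma 3 (Small eigenvalues are rigid).** *Let $Q$ project onto a sum of spaces $\mathcal V_j$ with $\lambda_j\le\lambda$. Fix a design $y$, a radius $\rho\in[p^{-1/2},2]$ and $\theta\in[1,p]$. With probability at least $1-e^{-\theta p}$,*
$$\sup_{|\bar x-\bar y|\le\rho}\|Q(f_x-f_y)\|\le C\rho\big(1+\sqrt{\lambda\theta p}\big).$$

*Proof.* By (6) and Gaussian concentration, except with probability $e^{-t^2/2}$,
$$\|Q(f_x-f_{x'})\|\le C\delta+t\big(\lambda\delta^2+C\delta\sqrt\tau\big)^{1/2}.$$
For $l\ge0$, take a $2^{-l}\rho$-net of the cap with at most $(3\cdot2^l)^p$ points, starting from $\{y\}$. Link each point to a nearest point of the previous net. Apply the bound to all links at level $l$ with $t^2=Cp(l+\theta)$.

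The failure probabilities sum to at most $e^{-\theta p}$. The bounds sum to $C\rho(1+\sqrt{\lambda\theta p})+C\tau^{1/4}p$, and the last term is $O(\rho)$. Continuity in $x$ finishes the proof. ∎

**Proof of Theorem 1(b).** Let $\Lambda\ge1$ be a constant, and let $Q$ project onto the eigenvalues $\lambda_j\le\Lambda/p$. Put $h_x=(I-Q)(f_x-f_{x_0})$. Lemma 3 bounds the remainder by $C\rho\sqrt\Lambda$.

Since $K$ has bounded trace, $I-Q$ has rank $J\le Cp/\Lambda$. Also
$$\|h_x\|_{\mathcal H}=\sup_w\,\langle w,f_x-f_{x_0}\rangle,$$
where $w$ runs over the range of $I-Q$ with $\langle w,Kw\rangle=1$. Such $w$ satisfy $\|w\|^2\le p$.

Fix one $w$. By (6), the increments of $\langle w,f_x\rangle$ are dominated by those of
$$\langle g,\bar x\rangle+(Cp\sqrt\tau)^{1/2}\mathcal B(\bar x).$$
Here $g$ is standard Gaussian and $\mathcal B$ is an independent Lévy Brownian motion, whose increments have variance $|\bar x-\bar x'|$. Dudley's inequality gives $\mathbb E\sup\mathcal B\le C\sqrt p$. Sudakov–Fernique then gives
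$$\mathbb E\sup_{|x-x_0|\le\Delta}\langle w,f_x-f_{x_0}\rangle\le\Delta+C\tau^{1/4}p.$$

Each variable in this supremum has variance at most $2\rho^2$. So the supremum exceeds $(1+\varepsilon)\Delta$ with probability at most $e^{-c\varepsilon^2p}$.

Take a union bound over an $\varepsilon$-net of the $w$ in the norm $\langle w,Kw\rangle^{1/2}$. It has at most $(3/\varepsilon)^J$ points, so the bound succeeds once $\Lambda=\Lambda(\varepsilon)$ is large. We obtain $\|h_x\|_{\mathcal H}\le\frac{1+\varepsilon}{1-\varepsilon}\Delta$ for all $x$ in the cap. Rescale $\varepsilon$. ∎

### A.5 Emergence of independent noise

In this subsection and the next, $m\to\infty$. Laws of functions of $\eta$ are taken under $\pi$, with the sampler held fixed.

**Lemma 4 (Self-averaging).** *Let $u$ be a centered Gaussian element of $L^2(\pi;\mathbb R^q)$. Suppose its covariance operator has norm at most $\lambda\to0$, and $\operatorname{Cov}u(\eta)\to\Sigma$ uniformly in $\eta$. Fix $\varepsilon>0$. For large $m$, uniformly over nonrandom $h$ of bounded $L^4$ norm,*
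$$\mathbb P\Big(W_2\big(\operatorname{Law}(h+u),\operatorname{Law}(h)*N(0,\Sigma)\big)>\varepsilon\Big)\le e^{-\varepsilon^2/(8\lambda)}.$$

*Proof.* Let $\chi$ be bounded and Lipschitz. The mean of $\int\chi(h+u)\,d\pi$ differs by $o(1)$ from the integral of $\chi$ against $\operatorname{Law}(h)*N(0,\Sigma)$. By the Gaussian covariance identity, its variance is at most
$$C\iint\|\mathbb E\,u(\eta)u(\eta')^\top\|\,d\pi\,d\pi\le C\sqrt\lambda.$$
The last step bounds the squared Hilbert–Schmidt norm by the operator norm times the trace.

The fourth moment of $\operatorname{Law}(h+u)$ is bounded in expectation. Laws with fourth moment below a constant form a $W_2$-compact set. On that set, approximate agreement on finitely many such $\chi$ forces $W_2$ distance at most $\varepsilon/2$. So the distance in the lemma has median at most $\varepsilon/2$ for large $m$. It is 1-Lipschitz in $u\in L^2(\pi)$, and Gaussian concentration concludes. ∎

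The next lemma follows the argument of Nourdin and Rosiński (2014).

**Lemma 5.** *Let $U_m$ be $\mathbb R^q$-valued elements of the $k$th Wiener chaos, $k\ge1$, converging to $N(0,I)$ in $W_2$. Let $H_m$ be $L^2$-bounded polynomials of degree at most $k$ whose coordinates are orthogonal to those of $U_m$. Then*
$$W_2\big(\operatorname{Law}(U_m,H_m),\,N(0,I)\otimes\operatorname{Law}(H_m)\big)\to0.$$

*Proof.* Write a coordinate of $U$ as a multiple integral $I_k(\mathsf u)$. Its Gaussian limit implies that the contractions $\mathsf u\otimes_i\mathsf u$ tend to zero in norm for $0<i<k$ (Nualart and Peccati, 2005).

For $1\le j\le k$, the product formula expands $\langle\nabla I_k(\mathsf u),\nabla I_j(\mathsf h)\rangle$ in the contractions $\mathsf u\otimes_i\mathsf h$, $1\le i\le j$. For $i<k$ and bounded $\|\mathsf h\|$,
$$\|\mathsf u\otimes_i\mathsf h\|^2=\langle\mathsf u\otimes_{k-i}\mathsf u,\ \mathsf h\otimes_{j-i}\mathsf h\rangle\to0.$$
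The only other term, $i=j=k$, is $k\,\mathbb E[I_k(\mathsf u)I_k(\mathsf h)]$. Thus $\langle\nabla U_a,\nabla H_b\rangle\to0$ and $\langle\nabla U_a,\nabla U_b\rangle\to k\delta_{ab}$ in $L^2$.

Let $\phi(\theta,\vartheta)$ be the characteristic function of $(U,H)$. Gaussian integration by parts gives $\nabla_\theta\phi=-\theta\phi+o(1)$ locally uniformly. Hence $\phi(\theta,\vartheta)=e^{-|\theta|^2/2}\phi(0,\vartheta)+o(1)$. Bounded fourth moments upgrade this to convergence in $W_2$. ∎

### A.6 Proof of Theorems 2 and 3

Put $u_x=(I-\Pi)f_x$ and $\omega=\Pi f_{x_0}$. By (2), the covariance operators of $u_x$ and $\omega_k$ have norms $O(m^{-k-1})$ and $O(m^{-k})$. Their pointwise covariances tend to $\sigma_k^2I$ and $a_kI$, and their cross-covariance tends to zero.

These statements are immediate in the exact model. The errors in general are $O(\tau p)$, because projection onto $\mathcal V_j$ has $L^\infty$ operator norm at most $\sqrt{n_j}$, and $m^k=O(p)$. For $k\ge1$, Lemma 4 gives $\operatorname{Law}(\omega_k)\to N(0,a_kI)$ in $W_2$.

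**Step 1: Every listed law is attained.** Fix $T$ and $B$. For Theorem 2 take $B=-\sqrt{a_k}I$. Let $h^*=T(\eta_1,\dots,\eta_d)$, whose law tends to that of $T(Z)$ in $W_2$. Apply the extension in A.3 to
$$h=h^*-\sum_{j<k}\omega_j+a_k^{-1/2}B\omega_k.$$
This gives a design with $|x-x_0|\le(1+o_P(1))\|h\|_{\mathcal H}=O_P(m^{k/2})$ and
$$f_x=h^*+(I+a_k^{-1/2}B)\omega_k+u_{x_0}+o_P(1).$$
Lemma 4, applied to the sum of the two Gaussian terms, gives the required limit of $P_x$. In Theorem 2 the edit is within budget with probability tending to one.

For Theorem 3 we need the constant. Since $h^*-T_k(\eta_1,\dots,\eta_d)$ has degree less than $k$, we have $\|h_k^*\|^2\le\mathbb E|T_k(Z)|^2+o(1)$. Also $\langle h^*_k,B\omega_k\rangle$ has variance $O(m^{-k})$. Lower degrees contribute $O_P(m^{k-1})$ to $\|h\|_{\mathcal H}^2$. By (2), $\lambda_k\sim k!\,b_km^{-k}$, so
$$\|h\|_{\mathcal H}^2\le\frac{m^k}{k!\,b_k}\Big(\mathbb E|T_k(Z)|^2+\|B\|_F^2+o_P(1)\Big).$$
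This is within budget when the constraint is strict. Shrinking $T_k$ and $B$ slightly handles equality.

**Step 2: One design, all polynomials.** Fix $R$, $\varepsilon$ and a design $y$. The polynomials of degree at most $k$ and norm at most $R$ have an $\varepsilon$-net of size $e^{O(m^k)}$. Apply Lemma 4 and (4) to each net point. Except with probability $e^{-c_\varepsilon m^{k+1}}$,
$$W_2\big(\operatorname{Law}(h+u_y),\operatorname{Law}(h)*N(0,\sigma_k^2I)\big)\le3\varepsilon\tag{7}$$
for all these polynomials at once. In particular, $h$ may depend on the sampler.

**Step 3: All designs.** Passing to subsequences, assume that $\rho\to0$ or that $\rho$ is bounded below. Use Lemma 3 with $Q=I-\Pi$ and $\lambda=Cm^{-k-1}$.

If $\rho\to0$, it gives
$$\sup_{|x-x_0|\le\Delta}\|u_x-u_{x_0}\|\le C\big(\rho+\Delta\,m^{-(k+1)/2}\big)\to0.$$
So (7) at $y=x_0$ extends to every design within budget.

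If $\rho$ is bounded below, then $p=o(m^{k+1})$. Take an $\varepsilon$-net of the unit design sphere with at most $(3/\varepsilon)^p$ points. By a union bound, (7) holds at all of them. Apply Lemma 3 at each, with radius $\varepsilon$ and $\theta=1+\log(3/\varepsilon)$. Since $\lambda\theta p\to0$, every $u_x$ is within $C\varepsilon$ of $u_y$ for some net point $y$.

In both cases take $h=\Pi f_x$. With probability tending to one, every design within budget with $\|f_x\|\le R$ satisfies
$$W_2\big(P_x,\operatorname{Law}(\Pi f_x)*N(0,\sigma_k^2I)\big)\le C\varepsilon.\tag{8}$$
By (4), the second law is within $CR/\sqrt m$ of $\mathcal R_k$. This proves Theorem 2.

**Step 4: The converse at the threshold.** Let $\Delta=tm^{k/2}$. Then $\rho\to0$ and $\Delta^2=o(m^{k+1})$, so (8) still holds. Let $w$ be the degree-$k$ part of $f_x-f_{x_0}$. Theorem 1(b) gives, uniformly in $x$,
$$\|w\|^2\le(1+\varepsilon)^2k!\,b_kt^2+o_P(1).$$
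Write $w=a_k^{-1/2}B\omega_k+H_k$, with the coordinates of $H_k$ orthogonal to those of $\omega_k$. Then $\|w\|^2=\|B\|_F^2+\|H_k\|^2+o_P(1)$.

Let $H$ be $H_k$ plus the part of $f_x$ of degree less than $k$. Then
$$\Pi f_x=H+(\sqrt{a_k}I+B)\,a_k^{-1/2}\omega_k.$$
Pass to Gaussian variables by (4), which preserves the orthogonality. Lemma 5 replaces $a_k^{-1/2}\omega_k$ by a standard Gaussian independent of $H$. The lemma holds for arbitrary sequences $H_m$, so the error is uniform in $x$.

Shrinking $H_k$ and $B$ by a factor $1-O(\varepsilon)$ gives a law of the stated form, at distance $O(\varepsilon)+o_P(1)$. This proves Theorem 3. ∎

**Remark (Other distances).** Steps 2 and 3 also give $\sup_x\|u_x\|=O_P(1)$ within the budget. If $P_x$ converges weakly to $G$, the laws of $\Pi f_x$ are therefore tight. By (4) and the Paley–Zygmund inequality, their second moments are bounded. So in Theorem 2, a target can be matched weakly exactly when it lies in the weak closure of $\mathcal R_k$. This covers the Gaussian-kernel MMD, which metrizes weak convergence.

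### A.7 Proof of Proposition 4

Each coordinate of $T$ is a finite linear combination of Hermite ridge polynomials $\mathrm{He}_j(\langle e,\cdot\rangle)$, with $j\le k$ and $e$ a unit vector in $\mathbb R^d$. By linearity it suffices to construct $\nu$ for one of them.

Choose a signed measure $\mu$ on $j+1$ points of $[-1,1]$ with $\int a^i\,d\mu=\mathbf 1_{i=j}$ for $0\le i\le j$. Define
$$\nu=\frac{m^{j/2}}{b_j}\int\frac1{2n}\sum_{l=1}^n\sum_\pm\delta_{\sqrt m\,(ae\pm\sqrt{1-a^2}\,e_{d+l})}\;\mu(da).$$
It has $O(n)$ atoms and total variation $O(m^{j/2})$. Hence $\Delta=O(m^{k/2})$ and $r\to1$. We compute $K_r\nu$ degree by degree.

*Below degree $j$.* After averaging over the sign, a polynomial of degree $i$ in the atom becomes a polynomial of degree at most $i$ in $a$. So these components vanish.

*Above degree $j$.* For one atom of unit weight, their squared norm is $\sum_{i>j}n_i\lambda_i(K_r)^2=O(m^{-j-1})$. They contribute $O(m^{-1/2})$ to $K_r\nu$.

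*At degree $j$.* The atom $\sqrt m\,\zeta$ gives $n_j\lambda_j(K_r)\,G_j(\langle\zeta,\eta\rangle/\sqrt m)$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. By (2) and (3), $n_j\lambda_j(K_r)\to b_j$. The classical limit $m^{j/2}G_j(z/\sqrt m)\to\mathrm{He}_j(z)$ holds coefficientwise.

Therefore
$$\|K_r\nu-\mathrm{He}_j(\langle e,\eta\rangle)\|^2\to\mathbb E\Big(\frac1n\sum_{l\le n}\Xi_l-\mathrm{He}_j(Z_0)\Big)^2,$$
where $Z_0,Z_1,\dots$ are independent standard Gaussians and
$$\Xi_l=\frac12\sum_\pm\int\mathrm{He}_j\big(aZ_0\pm\sqrt{1-a^2}\,Z_l\big)\,\mu(da).$$
Given $Z_0$, the $\Xi_l$ are i.i.d. with mean $\int a^j\,d\mu\cdot\mathrm{He}_j(Z_0)=\mathrm{He}_j(Z_0)$. So the limit is $O(1/n)$. Take $n$ of order $\varepsilon^{-2}$ and apply Lemma 2. ∎

### A.8 Proof of Theorem 5

**Step 1: Edit through high degrees in the design.** Fix an integer $D\ge2\beta+5$. Realize $f=f^<+f^>$ as a sum of independent fields, whose kernels contain the terms of $\xi$ with $d<D$ and $d\ge D$ respectively. The kernel of $f^>$ satisfies Assumption 1.

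Apply Theorem 1(a) to $f^>$. It gives a design $x$ at a nonrandom distance $O(m^{k/2})$ from $x_0$, with $\|f^>_x-f^>_{x_0}-h\|\to0$. If $x=x_0$ we are done. Otherwise the direction of the edit is that of $v(x_0)$. Here $v$ is the gradient of a scalar field with covariance
$$\zeta(r)=\sum_{d\ge D}c_dr^d,\qquad c_d\ge0,\qquad\sum_d d\,c_d=1.$$

**Step 2: Training does not see this direction.** We have
$$\|\mathbb E\,v(y)v(y')^\top\|_{\rm op}\le\min\{1,|\zeta'(r)|+|\zeta''(r)|\}\le C|r|^{D-2}.$$
For independent uniform designs, $\mathbb E\,r^{2D-4}\le Cp^{2-D}$. So the covariance operator of $v$, on $L^2$ of the design sphere, has Hilbert–Schmidt norm at most $Cp^{(3-D)/2}$.

Let $O$ consist of the at most $nq$ values of $f^>$ at the training inputs, and put $S=\operatorname{Cov}(\mathbb E[v(x_0)\mid O])$. For each unit-variance variable $e$ in the span of $O$, the average of $|\mathbb E[v(x_0)e]|^2$ over $x_0$ is at most the norm of that operator. Summing over an orthonormal basis gives
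$$\mathbb E_{x_0}\operatorname{tr}S\le Cnq\,p^{(3-D)/2}\to0.$$

Given $x_0$ and the data, the mutual information of $v(x_0)$ and $O$ is $-\frac12\log\det(I-S)$, which tends to zero in probability. The pair $(F,f^<)$ depends only on $O$ and on variables independent of $f^>$. By Pinsker's inequality, up to $o(1)$ in total variation, $(x_0,x)$ is a uniformly random pair at the prescribed distance, independent of $(F,f^<)$.

**Step 3: Nothing else moves.** For such an independent pair, $\mathbb E\|f^<_x-f^<_{x_0}\|^2=O(m^k/p)$. Each point of the geodesic from $x_0$ to $x$ is uniform, and so is its tangent direction. Cauchy–Schwarz along the geodesic gives
$$\mathbb E\|F_x-F_{x_0}\|^2\le\frac{Cm^k}{p-1}\,\mathbb E\|\partial_xF\|_F^2\to0.$$
The same bound applies to $f^{\rm true}$. By Step 2, these increments also tend to zero in probability for the actual pair. Together with Step 1, this proves the theorem. ∎
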